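# A Sharp Stability Criterion for the Supermarket Model of a Bloom Filter Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper is concerned with an adaptive Bloom filter designed to detect large flows in Internet traffic. Chabchoub, Fricker and Mohamed modeled its $m$ counters as urns of capacity $C$, filled by small flows under the supermarket rule. They obtained a deterministic limit over finite horizons, and conjectured that it has a unique fixed point on which the invariant measures concentrate. Both conjectures are settled here, for every number of choices, finite capacity, refreshment threshold and flow size distribution. The fixed point is always unique. It attracts all orbits, and all invariant measures concentrate on it, if and only if $C$ and the possible flow sizes below $C$ have greatest common divisor one. This condition holds whenever flows of size one can occur. Under it, the attraction is exponential and the mean-field error is $O(m^{-1/2})$ uniformly in time. If moreover $C\ge2$, the stationary fluctuations are asymptotically Gaussian, and the chain has a cutoff with bounded window after a number of refreshments of order $\log m$.**

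## I. Introduction

A router on a fast link cannot keep one counter per flow. Yet accounting and attack detection require the large flows, or *elephants*, to be identified among a much greater number of small flows, or *mice*. Estan and Varghese [1] solve the memory problem with a Bloom filter: each flow is hashed to $d$ counters and is reported when they all reach a level $C$. Under the *min-rule*, a packet increments only the lowest of its counters.

Since mice gradually fill the filter, it must be cleaned. In the adaptive algorithm of Azzana [2] and Azzana *et al.* [3], every positive counter is decremented whenever the proportion of positive counters reaches a threshold $r$. This operation is called a *refreshment*. The false positives then depend on the long-run distribution of the counters.

Chabchoub, Fricker, Meunier and Tibi [4] study this distribution for $d=1$. When the number $m$ of counters grows, the state at refreshment times follows a deterministic map $G$. They prove that $G$ has a unique fixed point by means of an $M/G/1/C$ queue. For $C=2$ they also find a Lyapunov function, which yields the convergence of the invariant measures.

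Chabchoub, Fricker and Mohamed [5] represent the min-rule by the supermarket model, in which a mouse goes to the lowest of $d$ random counters. Their main result is the convergence to a map $G$ for every $d$, over finite horizons and without a rate. They leave two conjectures: the fixed point is unique for $d\ge2$, and the invariant measures converge to the Dirac mass at this point. The second would exclude metastability of the filter. We know of no later progress on either.

For the classical supermarket model, such questions are answered by Vvedenskaya *et al.* [6], Mitzenmacher [7] and Graham [8], and rapid mixing is proved by Luczak and McDiarmid [9]. The difficulty here is that departures are triggered by the state itself. A fuller filter is refreshed sooner, and $G$ does not preserve the stochastic order.

The aim of this paper is to settle the two conjectures and to make the limit theorem of [5] uniform in time. The parameters $d$, $C<\infty$, $r$ and the mice size distribution are arbitrary but fixed. Let $q$ be the greatest common divisor of $C$ and of the possible mice sizes below $C$. In the main model of [5], all mice have size one and $q=1$. The results are the following.

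- The fixed point is always unique. It is globally exponentially stable if $q=1$, whereas $G$ has a cycle of length $q$ if $q>1$ (Theorem 1).
- If $q=1$, the chain stays at distance $O(m^{-1/2})$ from its limit, with Gaussian tail bounds uniform in time, and the invariant measures converge as conjectured. If $q>1$, this convergence fails (Theorem 2).
- If $q=1$ and $C\ge2$, the invariant measures satisfy a nondegenerate central limit theorem (Theorem 3), and the mixing time is determined up to a bounded number of refreshments (Theorem 4).

When mice of size one can occur, exponential stability and the uniform bound also hold for two packet-by-packet versions of the min-rule.

The key idea is to measure the perturbation of each coordinate in units of time, by dividing it by the speed of that coordinate. In these units, and up to a common time shift, the differential of $G$ is a stochastic matrix. The tools around this observation are known. The linearization at a refreshment is the saltation matrix of hybrid systems (see [10]). Contraction transverse to a flow is used for limit cycles by Tang and Manchester [11], and is derived from positivity by Forni *et al.* [12]. Products of stochastic matrices are treated as in [13]. The proof of cutoff follows the scheme, concentration and then coalescence, that Barbour, Brightwell and Luczak [14], [15] apply to chains with small jumps.

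Section II describes the model and proves the stability results. Section III deals with fluctuations and with the transition phase. Section IV discusses the consequences for the algorithm and the limits of the analysis.

## II. The urn and ball model and its limit

### A. Description of the model

Fix integers $d\ge1$, $C\ge1$, $m\ge d$ and a threshold $r\in(0,1)$. There are $m$ urns of capacity $C$. The mice have independent sizes distributed as $S\ge1$, with $p_j=\mathbb P(S=j)$. Each mouse draws a uniform subset of $d$ urns and puts its $S$ balls in a least loaded one. Balls in excess of the capacity are lost.

Whenever at least $rm$ urns are non-empty, a refreshment removes one ball from each of them. If this empties no urn, the next refreshment follows at once, as in [5, eq. (4)].

Replacing $S$ by $S\wedge C$ does not change the model, so we assume $S\le C$ and set
$$J=\{j:p_j>0\}\cup\{C\},\qquad q=\gcd J .$$
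Throughout, $\|\cdot\|$ is the supremum norm or the associated operator norm, and inequalities between vectors or matrices are entrywise. The positive constants $c$ and $K$ depend only on $(d,C,r,p)$ and may change from line to line.

### B. The chain at refreshment times

A state is described by the proportions $u_k$ of urns with at least $k$ balls. Let
$$\mathcal U=\{u\in\mathbb R^C:1\ge u_1\ge\dots\ge u_C\ge0\},\qquad \mathcal U^{(r)}=\{u\in\mathcal U:u_1=r\}.$$
By convention $u_k=1$ for $k\le0$ and $u_{C+1}=0$. The proportion of urns with exactly $k$ balls is always written $w_k=u_k-u_{k+1}$. A refreshment is the linear map
$$\sigma u=(u_2,\dots,u_C,0).$$

The states $U^m_n$ just before the successive refreshments form a Markov chain on
$$\mathcal U_m=\{u\in\mathcal U\cap m^{-1}\mathbb Z^C:u_1=\lceil rm\rceil/m\}.$$
Its transition matrix is $P_m$, and $\pi_m$ denotes any invariant probability. For $u\in\mathcal U_m$, the point $\hat u=ru/u_1$ belongs to $\mathcal U^{(r)}$ and satisfies $\|u-\hat u\|\le1/m$.

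### C. The dynamical system

The minimum of $d$ independent loads with distribution $w$ equals $i$ with probability $a_i=u_i^d-u_{i+1}^d$. Note that $w_i^d\le a_i\le dw_i$. Between refreshments, the limiting equation is $u'=f(u)$, where
$$f_k(u)=\sum_{i=0}^{k-1}a_i\,\mathbb P(S\ge k-i)=\sum_{j=1}^Cp_ju_{k-j}^d-u_k^d,\qquad 1\le k\le C.\tag{1}$$
For $p_1=1$ this is [5, eq. (7)]. For general sizes, [5, eq. (12)] omits the terms $j>k$. They are needed, because an empty urn receiving more than $k$ balls also crosses level $k$.

In terms of $w$, the equation reads
$$w_k'=\sum_{i=0}^{k-1}a_i\,\mathbb P\big((i+S)\wedge C=k\big)-a_k\mathbf 1_{k<C}.\tag{2}$$
Since $w_k'\ge0$ when $w_k=0$, its flow $(\varphi_t)_{t\ge0}$ preserves $\mathcal U$. The first component is $f_1=1-u_1^d$. The map of [5] is therefore
$$G(u)=\varphi_{\lambda(u)}(\sigma u),\qquad \lambda(u)=\int_{u_2}^r\frac{dx}{f_1(x)},\qquad u\in\mathcal U^{(r)}.\tag{3}$$
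It sends $\mathcal U^{(r)}$ into itself. Formula (3) defines a smooth map on a neighborhood of $\mathcal U^{(r)}$ in the hyperplane $\{u_1=r\}$. Its differential acts on $H=\{\xi\in\mathbb R^C:\xi_1=0\}$.

The proof of stability uses only the following properties of the polynomial field $f$.

*Lemma 1:* On $\mathcal U$:

(a) $f_1$ depends only on $u_1$ and vanishes at $u_1=1$, and $f_k(u)\ge w_{k-1}^d$ for every $k$.

(b) $\partial f_k/\partial u_j\ge0$ for $j\ne k$.

(c) Along the flow, $w_k'\ge-dw_k$. If $i<k=(i+j)\wedge C$, then $w_k'\ge p_jw_i^d-dw_k$.

(d) For $u\in\mathcal U^{(r)}$, the vector $b(u)=f(\sigma u)-\sigma f(u)$ is nonnegative. Moreover $b_j(u)\ge p_j(1-r)^d$ for $j<C$, and $b_C(u)\ge w_C^d$.

*Proof:* Items (a) and (b) follow from (1), and (c) from (2). For $k<C$, the second expression in (1) shows that $f_k(\sigma u)$ and $f_{k+1}(u)$ differ only in the term $j=k$, which is $p_k$ in the former and $p_kr^d$ in the latter. Thus $b_k(u)=p_k(1-r^d)\ge p_k(1-r)^d$. Finally $b_C(u)=f_C(\sigma u)\ge w_C^d$ by (a). ∎

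### D. Fixed point and stability

For $d=1$, $C=2$ and $p_1=1$, a direct computation gives $\partial G_2/\partial u_2=-(1-r)u_2/(1-u_2)^2$. So $G$ is not increasing, and for $r>1/2$ it is not a contraction either. Its iterates nevertheless contract.

*Theorem 1:*

(i) The map $G$ has exactly one fixed point $\bar u$.

(ii) If $q=1$, all the proportions $\bar w_k$ are positive, and there is $\rho\in(0,1)$ such that
$$\|G^n(u)-G^n(v)\|\le K\rho^n\|u-v\|,\qquad u,v\in\mathcal U^{(r)},\ n\ge0.\tag{4}$$

(iii) If $q>1$, $G$ has an orbit of exact period $q$.

*Proof:* Assume first that $q=1$. The following lemma moves the orbits away from the boundary.

*Lemma 2:* There is an integer $N$ such that $w_0,\dots,w_C$ are positive at every point of $\mathcal K=G^N(\mathcal U^{(r)})$.

*Proof:* Let $w^n$ be the vector of proportions of $G^n(u)$. By Lemma 1(c), a positive proportion remains positive along the flow. Hence
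$$w^n_k>0\ \Longrightarrow\ w^{n+1}_{k-1}>0,\qquad 2\le k\le C.\tag{5}$$

Suppose that $w_1^n>0$. The next flow period then has positive length $\lambda$, and $w_0\ge1-r$ during this period. By Lemma 1(c), if $w_i>0$ on $(0,\lambda]$, $i<C$ and $p_j>0$, then $w_{(i+j)\wedge C}>0$ on $(0,\lambda]$. Starting from $i=0$, and iterating to reach $C$, we get $w_j^{n+1}>0$ for every $j\in J$. With (5), this shows that
$$w_1^n>0\ \Longrightarrow\ w_C^{n+1}>0\ \text{ and }\ w_1^{n+j}>0\ \text{ for all }j\in J.$$

Since $u_1=r>0$, (5) provides some $n\le C-1$ with $w_1^n>0$. Since $q=1$, all integers from some $N_0$ on are sums of elements of $J$. Thus $w_1^n>0$ for $n\ge N_0+C-1$, and $w_C^n>0$ for $n\ge N_0+C$. By (5), $N=N_0+2C$ is suitable. ∎

The set $\mathcal K$ is compact and $G(\mathcal K)\subset\mathcal K$. All the $w_k$, and hence all the $f_k$, are bounded below on $\mathcal K$ by a positive constant. The rest of the proof has three steps.

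1) *A nonnegative linearization.* Let $\Phi(u)$ be the Jacobian matrix of $v\mapsto\varphi_t(v)$ at $v=\sigma u$ and $t=\lambda(u)$. It is obtained by solving the variational equation $\xi'=Df(\varphi_t(\sigma u))\xi$. By Lemma 1(b), $Df+K\,\mathrm{Id}\ge0$ on $\mathcal U$. As $\lambda$ is bounded, it follows that $\Phi(u)\ge c\,\mathrm{Id}$. The function $t\mapsto f(\varphi_t(\sigma u))$ solves the variational equation, so $\Phi(u)f(\sigma u)=f(G(u))$.

Define a $C\times C$ matrix $M(u)$ by
$$M(u)\xi=\Phi(u)\Big(\sigma\xi+\frac{\xi_1}{f_1(u)}\,b(u)\Big),\qquad \xi\in\mathbb R^C.$$
It is nonnegative by Lemma 1(d). The definition of $b$ gives
$$M(u)f(u)=\Phi(u)f(\sigma u)=f(G(u)).\tag{6}$$
For $\xi\in H$ we have $M(u)\xi=\Phi(u)\sigma\xi$, so differentiating (3) yields
$$DG(u)\xi=M(u)\xi+\big(D\lambda(u)\xi\big)f(G(u)).\tag{7}$$

2) *Contraction.* For $u\in\mathcal K$, set
$$Q(u)_{kj}=\frac{M(u)_{kj}\,f_j(u)}{f_k(G(u))}.$$
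By (6), $Q(u)$ is a stochastic matrix. Let $B$ be the adjacency matrix of the directed graph on $\{1,\dots,C\}$ with edges $k\to k+1$ for $k<C$ and $j\to1$ for $j\in J$. By Lemma 1(d) and the bounds above, there is $\delta\in(0,1)$ such that $Q(u)\ge\delta B$ on $\mathcal K$.

The graph is strongly connected and has a cycle of length $j$ for each $j\in J$. As $q=1$, some power $B^h$ has only positive entries. Any product of $h$ matrices $Q(u)$, $u\in\mathcal K$, therefore has all its entries at least $\delta^h$. Such a product multiplies the oscillation $\operatorname{osc}(x)=\max_kx_k-\min_kx_k$ of a vector by at most $1-\delta^h$. No stochastic matrix increases the oscillation.

For $\xi\in H$ and $u\in\mathcal K$, let $x_k=\xi_k/f_k(u)$ and $|\xi|_u=\operatorname{osc}(x)$. Since $x_1=0$, we have $c\|\xi\|\le|\xi|_u\le K\|\xi\|$. By (7), the vector associated in the same way with $DG(u)\xi$ at the point $G(u)$ is $Q(u)x$ plus a constant vector. Stochastic matrices preserve constant vectors, and the oscillation ignores them. Hence
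$$|DG^n(u)\xi|_{G^n(u)}\le(1-\delta^h)^{\lfloor n/h\rfloor}|\xi|_u .$$

Thus $\|DG^n\|\le K\rho^n$ on $\mathcal K$, with $\rho=(1-\delta^h)^{1/h}$. The same bound holds on $\mathcal U^{(r)}$ by the chain rule, because $DG^N$ is bounded. As $\mathcal U^{(r)}$ is convex, (4) follows. Some iterate of $G$ is then a strict contraction, so $G$ has a unique fixed point, which lies in $\mathcal K$. This proves (ii), and (i) for $q=1$.

3) *The case $q>1$.* Consider the reduced model with capacity $C/q$ and sizes $S/q$, whose objects carry a tilde. Part (ii) applies to it. Let $\tilde u$ be its fixed point.

Split $u$ into the blocks $u^{[i]}=(u_i,u_{i+q},\dots,u_{i+C-q})$, $1\le i\le q$. By (1), each block follows the reduced flow $\tilde\varphi$. The shift acts by
$$(u^{[1]},\dots,u^{[q]})\longmapsto(u^{[2]},\dots,u^{[q]},\tilde\sigma u^{[1]}).$$
A fixed point $u$ of $G$ exists by Brouwer's theorem. With $\lambda=\lambda(u)$, it satisfies
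$$u^{[i]}=\tilde\varphi_{(q+1-i)\lambda}\big(\tilde\sigma u^{[1]}\big),\qquad 1\le i\le q.$$
Since $u_1=r$, the equation for $i=1$ says that $q\lambda=\tilde\lambda(u^{[1]})$ and $\tilde G(u^{[1]})=u^{[1]}$. So $u^{[1]}=\tilde u$, which determines $\lambda$ and the other blocks. This proves (i).

Finally let $v$ have all its blocks equal to $\tilde u$. Then $v\in\mathcal U^{(r)}$ and $v_1=\dots=v_q=r$, so $G^j(v)=\sigma^jv$ for $0\le j<q$. These points are distinct, since each shift lowers the sum of the coordinates by $r$. All the blocks of $\sigma^qv$ equal $\tilde\sigma\tilde u$, so $G^q(v)=v$. This proves (iii). ∎

### E. Bounds on the fixed point

From now on, write $\bar\lambda=\lambda(\bar u)$ and $\bar y(t)=\varphi_t(\sigma\bar u)$. For mice of size one, the fixed point is dominated by that of the classical supermarket model with load $r$ [6], [7].

*Proposition 1:* If $p_1=1$, then
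$$\bar u_k\le r^{1+d+\dots+d^{k-1}}\quad(1\le k\le C),\qquad r\le\bar\lambda\le\frac{r}{1-\bar u_C^d}.$$

*Proof:* Integrate (1) from $\bar y(0)=\sigma\bar u$ to $\bar y(\bar\lambda)=\bar u$, and sum over the levels $k,\dots,C$. This gives
$$\bar u_k=\int_0^{\bar\lambda}\big(\bar y_{k-1}^d-\bar y_C^d\big)\,dt,\qquad\text{and in particular}\qquad r=\int_0^{\bar\lambda}\big(1-\bar y_C^d\big)\,dt .$$
The coordinates of $\bar y$ are nondecreasing, so $\bar y\le\bar u$ on $[0,\bar\lambda]$. The bounds on $\bar\lambda$ follow. Moreover $\bar y_{k-1}^d-\bar y_C^d\le\bar y_{k-1}^d(1-\bar y_C^d)$, whence $\bar u_k\le r\bar u_{k-1}^d$. Induction on $k$ concludes the proof. ∎

In [5, Section II-E], $\bar w_1$ is computed from the relation $\bar\lambda=r$, which corresponds to an infinite capacity. Proposition 1 bounds the error in this relation for finite $C$.

### F. Convergence of invariant measures

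*Theorem 2:*

(i) If $q=1$, then for all $m\ge d$, $n\ge0$, $u\in\mathcal U_m$ and $x\ge0$,
$$\mathbb P_u\big(\|U_n^m-G^n(\hat u)\|>x\big)\le Ke^{-cmx^2},\tag{8}$$
$$\pi_m\big(\{v:\|v-\bar u\|>x\}\big)\le Ke^{-cmx^2}.\tag{9}$$
In particular, $\pi_m$ converges to $\delta_{\bar u}$.

(ii) If $q>1$, there are invariant measures $\pi_m$ which converge to the uniform distribution on an orbit of period $q$.

*Proof:* We first study one transition from $u\in\mathcal U_m$. Let the mice arrive at the times of a Poisson process of rate $m$, which does not affect $P_m$. Let $V(t)$ be the state of the system started from $\sigma u$ and never refreshed. The next state of the chain is $V(\tau)$, where $\tau=\inf\{t\ge0:V_1(t)\ge r\}$. Put
$$y(t)=\varphi_t(\sigma\hat u),\qquad T=1+\max_{\mathcal U^{(r)}}\lambda,\qquad R=\sup_{t\le T}\|V(t)-y(t)\|.$$

*Lemma 3:* Uniformly in $m$ and $u$, $\mathbb E\,e^{cmR^2}\le K$. There is a constant $\kappa>0$ such that $|\tau-\lambda(\hat u)|\le R/\kappa$ whenever $R<\kappa$. In all cases, $\|V(\tau)-G(\hat u)\|\le KR$.

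*Proof:* Drawing $d$ urns with or without replacement gives laws at total variation distance $O(1/m)$. Hence, on $[0,T]$,
$$V(t)=\sigma u+\int_0^tf(V(s))\,ds+Z(t)+O(1/m),\tag{10}$$
where $Z$ is a martingale started at $0$. Its coordinates have jumps and predictable brackets at most $K/m$.

A real martingale started at $0$, with jumps bounded by $a$ and bracket bounded by $v$, ever exceeds $x$ with probability at most $\exp(-x^2/(2(ax+v)))$ [16]. Since (10) also shows that $\|Z\|\le K$, we get $\mathbb P(\sup_{t\le T}\|Z(t)\|>x)\le Ke^{-cmx^2}$ for all $x\ge0$. Gronwall's lemma gives $R\le K(\sup_{t\le T}\|Z(t)\|+1/m)$, and the first claim follows.

By Lemma 1(a), $y_1$ stays uniformly away from $1$ on $[0,T]$, so $y_1'\ge\kappa$ there for some $\kappa>0$. Write $\lambda=\lambda(\hat u)$, so that $y_1(\lambda)=r$. If $R<\kappa$, then $V_1(\lambda+R/\kappa)\ge r$, while $V_1(t)<r$ for $0\le t<\lambda-R/\kappa$. This is the second claim. It implies the third when $R<\kappa$, because $f$ is bounded. When $R\ge\kappa$ the third claim is trivial. ∎

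Assume $q=1$ and let $\varepsilon_i=\|\hat U_i^m-G(\hat U_{i-1}^m)\|$. By Lemma 3 and the Markov property, $\mathbb E\,e^{cm\varepsilon_i^2}\le K$. By (4),
$$\|\hat U_n^m-G^n(\hat u)\|\le\sum_{i=1}^n\big\|G^{n-i}(\hat U_i^m)-G^{n-i}\big(G(\hat U_{i-1}^m)\big)\big\|\le K\sum_{i=1}^n\rho^{n-i}\varepsilon_i .$$
The weights $(1-\rho)\rho^{n-i}$ have sum at most one, and $x\mapsto e^{cmx^2}$ is convex. Jensen's inequality thus gives, for a smaller $c$,
$$\mathbb E_u\exp\big(cm\|U_n^m-G^n(\hat u)\|^2\big)\le K,$$
which proves (8). To obtain (9), start the chain from $\pi_m$, use $\|G^n(\hat u)-\bar u\|\le K\rho^n$ and let $n\to\infty$.

Now assume $q>1$. If all loads are multiples of $q$ just before a refreshment, then $q$ refreshments occur in a row. Observed every $q$ steps, the chain is therefore the reduced chain with all loads multiplied by $q$. An invariant measure of the reduced chain yields in this way a measure $\pi_m^*$ invariant for $P_m^q$. By (i), $\pi_m^*$ converges to $\delta_v$, where $v$ is the periodic point built in the proof of Theorem 1. The measure $q^{-1}\sum_{j<q}\pi_m^*P_m^j$ is invariant for $P_m$ and converges to $q^{-1}\sum_{j<q}\delta_{\sigma^jv}$. ∎

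### G. Other versions of the min-rule

Putting a whole mouse in one urn is an approximation made in [5]. In the following two rules, a mouse draws its $d$ urns once and its packets are processed one after another.

- *Balanced rule:* each packet increments one of the currently least loaded of the $d$ urns. This is the update of the algorithm proposed in [5].
- *Conservative rule:* each packet increments all the currently least loaded of them. This is the update of [1], [3], applied to a single array.

Loads are still capped at $C$, but $S$ is no longer truncated. The threshold is tested after each mouse and after each refreshment.

Let $\psi_k(x,S)$ be the number of the $d$ urns, with initial loads $x=(x_1,\dots,x_d)$, which pass from below $k$ to at least $k$. With $\nu_k=\#\{i:x_i<k\}$, the two rules give respectively
$$\psi_k=\nu_k\wedge\Big(S-\sum_i(k-1-x_i)^+\Big)^+\qquad\text{and}\qquad\psi_k=\nu_k\mathbf 1_{\{S+\min_ix_i\ge k\}}.$$
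The drift is the polynomial $f_k(u)=\mathbb E\,\psi_k(X,S)$, where $X_1,\dots,X_d$ and $S$ are independent and each $X_i$ has distribution $w$. The map $G$ is again defined by (3).

*Proposition 2:* If $p_1>0$, then under either rule $G$ has a unique fixed point, and (4), (8) and (9) hold.

*Proof:* In both cases $\psi_k$ depends on $x$ only through the $x_i\wedge k$. It does not decrease when a load is raised to a value less than $k$. It also satisfies $\psi_{k+1}(x+\mathbf 1,S)=\psi_k(x,S)$. We check Lemma 1, with the bounds involving $p_j$ restricted to $j=1$.

For (a), note that $\psi_1=0$ when no load is zero, and that $\psi_k\ge1$ when all loads equal $k-1$. Increasing $u_j$ moves probability from the load $j-1$ to the load $j$. This cannot decrease $f_k$ if $j<k$ and has no effect if $j>k$, which gives (b). An urn can leave level $k$ only if it is drawn, and at least one enters it if $S=1$ and all $d$ loads equal $k-1$. This gives (c). For $k<C$,
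$$b_k(u)=\mathbb E\big[\psi_{k+1}(X\vee\mathbf 1,S)-\psi_{k+1}(X,S)\big]\ge0 .$$
For $k=1$, the event $\{X=0,\,S=1\}$ contributes at least $p_1(1-r)^d$. The bound on $b_C$ follows from (a), and (d) is proved.

The proofs of Theorems 1(ii) and 2(i) now apply with $J$ replaced by $\{1,C\}$. The only other change is that the states of the chain satisfy $r\le u_1<r+d/m$, so that $\|u-\hat u\|\le d/m$. ∎

## III. Fluctuations and transition phase

This section concerns the model of Section II-A with $q=1$ and $C\ge2$. Let $A=DG(\bar u)$, an operator on $H$, and let $\gamma$ be its spectral radius. By (4), $\gamma<1$.

We also have $\gamma>0$, because $A$ is invertible. Indeed, if $A\xi=0$, then (6), (7) and the invertibility of $\Phi(\bar u)$ give $\sigma\xi=\theta f(\sigma\bar u)$ for some real $\theta$. The last coordinate forces $\theta=0$, and then $\xi=0$.

By Theorem 1(ii) and Lemma 1(c), $\bar\lambda>0$, and $a_0,\dots,a_{C-1}$ are bounded below by a positive constant along $(\bar y(t))_{t\le T}$.

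### A. Stationary fluctuations

Let $\Pi$ be the projection onto $H$ along $f(\bar u)$, and let $\Psi_t=D\varphi_{\bar\lambda-t}(\bar y(t))$. Let $\Theta(u)$ be the symmetric matrix with entries $\Theta_{kl}=\sum_{i<k}a_i\mathbb P(S\ge l-i)$ for $k\le l$. This entry is the limiting probability that a mouse makes an urn cross both levels $k$ and $l$. Define
$$\Gamma=\int_0^{\bar\lambda}\Pi\Psi_t\,\Theta(\bar y(t))\,\Psi_t^\top\Pi^\top dt .$$

*Theorem 3:* Assume $q=1$ and $C\ge2$. If $U^m$ has distribution $\pi_m$, then $\sqrt m\,(U^m-\bar u)$ converges in distribution to $\sum_{n\ge0}A^n\eta_n$, where the $\eta_n$ are independent with law $\mathcal N(0,\Gamma)$. This Gaussian limit is nondegenerate on $H$.

*Proof:* Take states $u^m\in\mathcal U_m$ with $\sqrt m(u^m-\bar u)\to x$, so that $x\in H$, and consider the corresponding process $V$. By Lemma 3, both $\sqrt m\sup_{t\le T}\|V(t)-\bar y(t)\|$ and $\sqrt m(\tau-\bar\lambda)$ are tight.

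The jumps of $\sqrt mZ$ tend uniformly to zero, and its predictable bracket tends in probability to $\int_0^t\Theta(\bar y(s))\,ds$. Under these two conditions, the martingale central limit theorem [17, Theorem 7.1.4] states that $\sqrt mZ$ converges to the continuous Gaussian martingale $Z^\infty$ with that bracket. Linearizing (10), with a remainder $O(\|V-\bar y\|^2)$, we find that $\sqrt m(V-\bar y)$ converges on $[0,T]$ to the solution of
$$Y(t)=\sigma x+\int_0^tDf(\bar y(s))Y(s)\,ds+Z^\infty(t).$$
In particular $Y(\bar\lambda)=\Phi(\bar u)\sigma x+\int_0^{\bar\lambda}\Psi_t\,dZ^\infty(t)$. Next,
$$\sqrt m\,\big(V(\tau)-\bar u\big)=\sqrt m\,\big(V(\tau)-\bar y(\tau)\big)+\sqrt m\,(\tau-\bar\lambda)f(\bar u)+o_{\mathbb P}(1).$$
The first coordinate of the left side tends to zero, so applying $\Pi$ changes that side by $o(1)$. It therefore converges in distribution to $\Pi Y(\bar\lambda)$, which by (7) has the law of $Ax+\eta_0$.

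By (9), the laws of $\sqrt m(U^m-\bar u)$ are tight. The convergence just proved holds along every convergent sequence of rescaled initial states, so every limit law is invariant for the transition $x\mapsto Ax+\eta_0$. Since $\gamma<1$, the only such law is that of $\sum_nA^n\eta_n$.

Finally, when an urn leaves level $i<C$, the first nonzero coordinate of the jump of $V$ has index $i+1$. All these jumps have positive rate along $\bar y$ and together span $\mathbb R^C$. So $\Theta(\bar y(t))$ is positive definite, and $\Gamma$ has range $H$. ∎

In particular, the scale $m^{-1/2}$ in Theorem 2 cannot be improved.

### B. Duration of the transition phase

Define
$$\Delta_m(n)=\max_{u\in\mathcal U_m}\|P_m^n(u,\cdot)-\pi_m\|_{TV},\qquad n_m=\min\{n:\|A^n\|\le m^{-1/2}\}.$$

*Theorem 4:* Assume $q=1$ and $C\ge2$. For large $m$ the invariant measure is unique. Moreover
$$n_m\sim\frac{\log m}{2\log(1/\gamma)},$$
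$$\lim_{k\to\infty}\liminf_{m\to\infty}\Delta_m(n_m-k)=1,\qquad\lim_{k\to\infty}\limsup_{m\to\infty}\Delta_m(n_m+k)=0 .$$

*Proof:* The following lemma shows that two chains close to $\bar u$ can be made to meet in one step.

*Lemma 4:* For every $L$ there is $\alpha>0$ such that, for large $m$ and all $u,u'\in\mathcal U_m$ within distance $L/\sqrt m$ of $\bar u$,
$$\|P_m(u,\cdot)-P_m(u',\cdot)\|_{TV}\le1-\alpha.$$

*Proof:* Let $V$ and $V'$ be the processes started from $\sigma u$ and $\sigma u'$. By Lemma 3, $\sqrt m\sup_{t\le T}\|V-\bar y\|$ and $\sqrt m\sup_{t\le T}\|V'-\bar y\|$ are tight. This and all the estimates below are uniform in $u,u'$.

Let $N_i$ and $N_i'$ be the numbers of urns with load $i$. In the first system, an urn moves from level $i<C$ to level $(i+S)\wedge C$ at rate
$$\mu_i=m\left[\binom{m_i}{d}-\binom{m_i-N_i}{d}\right]\Big/\binom md,\qquad m_i=m-\sum_{l<i}N_l .$$
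This rate depends only on $N_0,\dots,N_i$ and is nondecreasing in $N_i$. It equals $ma_i+O(1)$. So for some $c_0>0$, with probability $1-o(1)$, all the $\mu_i$ exceed $c_0m$ throughout $[0,T]$.

Let $I(t)$ be the least $i<C$ with $N_i\ne N_i'$ at time $t$, and $I(t)=C$ if the two states are equal. Moves from the levels below $I$ have the same rates in both systems. Perform them simultaneously with the same $S$, and perform all other moves independently. Since urns only move upwards, $I$ never decreases.

While $I=i<C$, the gap $|N_i-N_i'|$ changes by $\pm1$ at each move from level $i$ in either system, and at no other time. It decreases at least as fast as it increases, because the larger of $N_i,N_i'$ has the larger rate. Until the gap vanishes, its successive values can thus be dominated by a simple symmetric random walk.

Set $t_i=i\bar\lambda/(2C)$ and $c_1=c_0\bar\lambda/(4C)$. We show by induction that $\mathbb P(I(t_i)\ge i)\ge\alpha_i$ for large $m$, with $\alpha_i>0$ and $\alpha_0=1$. Suppose this holds for some $i<C$. By tightness there is $L_i$ such that, with probability at least $\alpha_i/2$, both $I\ge i$ and $|N_i-N_i'|\le L_i\sqrt m$ hold at time $t_i$.

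By the central limit theorem, a simple random walk started in $[0,L_i\sqrt m]$ hits zero within $c_1m$ steps with probability at least some $\theta_i>0$. With probability $1-o(1)$, the first system makes at least $c_1m$ moves from level $i$ during $[t_i,t_{i+1}]$. Hence $\mathbb P(I(t_{i+1})>i)\ge\alpha_i\theta_i/2-o(1)$, and $\alpha_{i+1}=\alpha_i\theta_i/4$ is suitable.

So $V$ and $V'$ coincide from time $\bar\lambda/2$ on with probability at least $\alpha_C$. By Lemma 3, with probability $1-o(1)$ neither has reached the threshold by then. The lemma follows with $\alpha=\alpha_C/2$. ∎

There are three further steps.

1) *The exact deterministic rate.* By the Jordan decomposition, there is an integer $\ell\ge0$ such that
$$c(n+1)^\ell\gamma^n\le\|A^n\|\le K(n+1)^\ell\gamma^n.\tag{11}$$
This gives the asymptotics of $n_m$.

Fix $\beta\in(\gamma,\sqrt\gamma)$ and let $e_n=G^n(u)-\bar u$. In a suitable norm on $H$, $G$ contracts a ball around $\bar u$ by the factor $\beta$. By (4), all orbits enter this ball within a bounded time, so $\|e_n\|\le K\beta^n\|e_0\|$. Since $e_{n+1}=Ae_n+O(\|e_n\|^2)$, we obtain
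$$\|e_n-A^ne_0\|\le K\|e_0\|^2\sum_{i<n}\|A^{n-1-i}\|\beta^{2i}\le K\|A^n\|\,\|e_0\|^2 .$$
The last inequality uses $\|A^{n-1-i}\|\le K\gamma^{-i}\|A^n\|$, which follows from (11), and $\beta^2<\gamma$.

The point $\bar u$ is in the relative interior of $\mathcal U^{(r)}$. We may thus choose $e_0$ of small fixed norm with $\|A^ne_0\|=\|A^n\|\|e_0\|$. Consequently
$$c\|A^n\|\le\max_{u\in\mathcal U^{(r)}}\|G^n(u)-\bar u\|\le K\|A^n\|.\tag{12}$$

2) *Lower bound.* Fix $k\ge1$ and let $n=n_m-k$. Since $\|A^{n_m-1}\|>m^{-1/2}$, (11) gives $\|A^n\|\ge c\gamma^{-k}m^{-1/2}$ for large $m$. Every point of $\mathcal U^{(r)}$ is within $1/m$ of $\mathcal U_m$. By (12) and (4), there is therefore $u\in\mathcal U_m$ with $\|G^n(\hat u)-\bar u\|\ge3x$, where $x=c\gamma^{-k}m^{-1/2}$.

Apply (8) and (9) to the ball of radius $x$ around $\bar u$. This gives $\Delta_m(n)\ge1-K\exp(-c\gamma^{-2k})$, and the first limit follows.

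3) *Upper bound.* Run two copies of the chain from arbitrary states, with a maximal coupling of each transition. Let $\epsilon>0$. For $n\ge n_m$ we have $\|A^n\|\le Km^{-1/2}$. By (12) and (8), there is $L$ such that, at each such time, each copy is farther than $L/\sqrt m$ from $\bar u$ with probability at most $\epsilon$.

By Markov's inequality, with probability at least $1-4\epsilon$, both copies are within this distance at $k/2$ or more of the times $n_m,\dots,n_m+k-1$. After each of these visits they meet with conditional probability at least $\alpha$, by Lemma 4. Hence, for large $m$,
$$\max_{u,u'}\big\|P_m^{n_m+k}(u,\cdot)-P_m^{n_m+k}(u',\cdot)\big\|_{TV}\le4\epsilon+(1-\alpha)^{k/2}.$$
The right side can be made less than one, so $\pi_m$ is unique. The left side bounds $\Delta_m(n_m+k)$. Letting $k\to\infty$ and then $\epsilon\to0$ gives the second limit. ∎

## IV. Discussion

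As soon as one-packet mice occur, $q=1$ and no choice of $r$ makes the model metastable. By (4), the limiting dynamics comes within $\epsilon$ of $\bar u$ after $O(\log(1/\epsilon))$ refreshments, from any initial state. By (8) and a union bound, the filter then stays within $2\epsilon$ of $\bar u$, with high probability, for a number of refreshments exponential in $m$. This is consistent with the short transition phase observed in [5].

The threshold can therefore be tuned from $\bar u$ alone, and $\bar u$ can be computed by iterating $G$. For mice of size one, Proposition 1 is often enough. With $d=2$ and $C=10$, the limiting proportion of full counters is at most $r^{1023}$, which is below $4\cdot10^{-5}$ even for $r=0.99$. This bound does not apply to larger mice, for which the simulations of [5] show many full counters at $r=0.9$.

The analysis has limits. The constants $c$, $K$ and $\rho$ come from a compactness argument and are not claimed to be uniform in $C$ or $r$. An infinite capacity is not treated. As in [5], the traffic consists of mice whose packets are not interleaved, so missed elephants are outside the model.

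## V. Conclusion

For every finite capacity, the limiting dynamics of the supermarket model of the adaptive Bloom filter has a unique fixed point. This point is globally attracting, and is the limit of all invariant measures, exactly when $q=1$. In that case the mean-field approximation holds uniformly in time. If also $C\ge2$, its error has exact order $m^{-1/2}$ and the mixing time is known up to a bounded number of refreshments. Estimates uniform in the capacity, and a model including elephants, remain to be studied.
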